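\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\allowdisplaybreaks

\title{Sharp Limits on Beating the Best Arm in Sharpe Ratio Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a sequential policy can push its realized Sharpe ratio (SR) above that of the best Gaussian arm. Regret for this objective is measured against the best arm, although the optimal policy for known distributions switches between arms and has been regarded as intractable. For $K$ arms with bounded parameters and horizon $n$, we show that its largest cumulative advantage is $(\Gamma+o(1))\log\min\{n,K^2\}$. The constant $\Gamma$ is explicit for the regularized SR, the classical SR and the mean-variance criterion. The previous gap-free bound for mean-variance was of order $K\log n$. We then remove all bounds on the number and the scale of the arms, which gives the problem of inflating an SR by dynamic leverage. We compute the largest expected squared self-normalized return up to an additive constant, uniformly over all horizons and all true SRs $\xi$ in a bounded range. For fixed $\xi>0$, the best expected realized SR is $\xi+\frac{1+\xi^4}{2\xi(1+\xi^2)}\frac{\log n}{n}+\mathcal O(1/n)$. For $\xi=0$ it is $\sqrt{(2\log n+\log\log n+\mathcal O(1))/n}$. An explicit two-phase policy attains these values. The analysis also gives a scale-free maximal inequality for all conditionally symmetric sequences, whose squared critical values are optimal up to an additive constant.
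\end{abstract}

\section{Introduction}
In the multi-armed bandit (MAB) problem, regret compares a learner with an agent who knows the reward distributions. When rewards are summed, this agent plays the arm with the largest mean in every round. Regret is then nonnegative, and all of it is a cost of learning.

Risk-adjusted objectives do not have this structure. Shah, Khurshid and Ghatak~\cite{shah} score a policy by a regularized Sharpe ratio (SR) of the reward sequence it produces. They take repeated play of the best arm as the optimal policy and study logarithmic regret against it. They also observe that arms with equal SRs are not interchangeable, because mixing them increases the realized variance. Such ties have a second effect. A policy can move among tied arms in response to its own past rewards, so that its future rewards fit the record it already has. The gain can exceed the cost of mixing, and regret against the best arm is then negative.

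This raises a question that comes before any regret bound: what is the largest realized SR that a policy can attain? The question also matters outside bandits. All leveraged versions of one asset have the same SR, so they form a continuum of tied arms. The advantage of the optimal policy is the amount by which a manager can improve a track record without forecasting any return.

We answer the question for Gaussian rewards. The advantage can be logarithmic in the horizon, the same order as the cost of learning. It has two sources. A policy can search over scales for a lucky stretch of returns and let that stretch dominate its record. It can also keep adapting its arm to the record. We identify the contribution of each, and show that no other strategy does better.

\subsection{Related Literature}
\subsubsection{Risk-aware bandits}
Sani \textit{et al.}~\cite{sani} introduced bandits scored by the mean-variance of the reward sequence. Vakili and Zhao~\cite{vakili} showed by example that the best arm is not the optimal policy, and described the latter as intractable in general. Their Theorem~1 bounds the difference by the smaller of a term of order $K\log n$ and a term that diverges as arms approach a tie. Cassel \textit{et al.}~\cite{cassel} treated general functionals of the empirical distribution, including the SR. They identified the control of the difference between regret and pseudo-regret as the central difficulty, and obtained logarithmic regret under smoothness and gap conditions. Chen \textit{et al.}~\cite{cez} asked when a single arm is asymptotically optimal for known distributions and a different class of utilities. Chang~\cite{chang} proved asymptotic optimality of a Thompson sampling algorithm for continuous risk criteria. To our knowledge, the worst-case advantage of the optimal policy has not been determined for any of the three objectives studied here.

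\subsubsection{Manipulation and self-normalized sums}
Goetzmann \textit{et al.}~\cite{gisw} showed that an SR can be raised by lowering exposure after good results and increasing it after bad ones. The second phase of our policy is a rule of this kind. Foster and Young~\cite{foster} studied manipulation through highly skewed bets, which are unavailable in the Gaussian model. The link between the SR and least squares is due to Britten-Jones~\cite{bj}.

The realized SR is a monotone function of a self-normalized sum. For independent symmetric summands, this sum is sub-Gaussian whatever their scales~\cite{efron}. Its running maximum over $n$ i.i.d.\ Gaussian summands is about $\sqrt{2\log\log n}$~\cite{darling}. For predictable scales, the usual mixture bounds~\cite{robbins,dkl} involve the size of the quadratic variation. Chen \textit{et al.}~\cite{cqrz} obtained scale-invariant bounds of order $\log n$ for the squared sum in dimension one, so that order is not new when all means are zero. We determine the value up to an additive constant, with or without drift.

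Two ideas come from online learning. Following a running mean is the classical way to force logarithmic regret for the square loss~\cite{takimoto,aabr}. Bounding a maximum of martingales by means of a negative quadratic term is the offset method of~\cite{rs}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{The oracle gap for $K$ arms:} The largest advantage over the best arm is $(\Gamma+o(1))\log\min\{n,K^2\}$. For fixed $K$ it is bounded uniformly over horizons and gaps (Theorem~\ref{th:K}).
\item \textbf{A regret decomposition for all policies:} Regret and pseudo-regret agree up to a factor $1\pm\delta$ and an additive $\mathcal O(\log K)$, with no assumption on gaps or pull counts (Theorem~\ref{th:K}).
\item \textbf{A scale-free maximal inequality:} We bound the self-normalized sum of any conditionally symmetric sequence in terms of the number of rounds alone, and prove a converse (Theorem~\ref{th:max}).
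\item \textbf{The value of dynamic leverage:} We solve the problem with unrestricted arms up to an additive constant, uniformly through the transition from zero to positive SR (Theorems~\ref{th:main} and~\ref{th:sr}).
\end{itemize}

\section{Problem Formulation}
\subsection{The Sequential Decision-Making Environment}
In round $t\le n$, a policy $\pi$ selects an arm using the history $\mathcal H_{t-1}$ and, possibly, independent randomization. Given the history and this choice, the reward is $X_t\sim\mathcal N(\mu_t,\sigma_t^2)$, where $\mu_t$ and $\sigma_t^2$ are the parameters of the selected arm. Policies may know $n$ and all arm parameters. Our upper bounds on performance therefore apply to every learning algorithm as well.

\subsection{The Risk-Aware Objectives}
\begin{definition}
For $L_0,\rho>0$, the regularized SR of~\cite{shah}, the classical SR and the mean-variance score are
\[
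U_{\rm reg}=\frac{\mu}{L_0+\rho\sigma^2},\qquad U_{\rm SR}=\frac{\mu}{\sigma},\qquad U_{\rm MV}=\rho\mu-\sigma^2 .
\]
We view each as a function $U(z)$ of the moment vector $z=(\mu,\mu^2+\sigma^2)$.
\end{definition}

Let $\xi$ be the score of the best arm. For $\xi>0$ and $\mu>0$, each objective factors as
\begin{equation}\label{eq:factor}
U(z)-\xi=\omega(z)\,\big(v(\mu)-\sigma^2\big),\qquad \omega>0 .
\end{equation}
Here $v(\mu)$ is the variance at which an arm of mean $\mu$ ties with the best arm. The function $q(\mu)=\mu^2+v(\mu)$ is quadratic, with leading coefficient $h>0$:
\[
\begin{array}{c|ccc}
 & v(\mu) & \omega & h\\ \hline
U_{\rm reg} & (\mu/\xi-L_0)/\rho & \rho\xi/(L_0+\rho\sigma^2) & 1\\
U_{\rm SR} & \mu^2/\xi^2 & \xi^2/(\sigma\mu+\xi\sigma^2) & 1+\xi^{-2}\\
U_{\rm MV} & \rho\mu-\xi & 1 & 1
\end{array}
\]

\subsection{Algorithmic Reward and Regret}
The realized score is $\bar\xi_n=U\big(\frac1n\sum_t(X_t,X_t^2)\big)$. Let $z_t$ be the moment vector of the arm played in round $t$, and put $\bar z=\frac1n\sum_tz_t$.

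\begin{definition}
The expected regret and the pseudo-regret of $\pi$ are
\[
\Reg_n(\pi)=n\big(\xi-\E[\bar\xi_n]\big),\qquad \widetilde\Reg_n(\pi)=n\big(\xi-\E[U(\bar z)]\big).
\]
The oracle gap of an environment is $\sup_\pi\{-\Reg_n(\pi)\}$.
\end{definition}

For $U_{\rm reg}$, the quantity $\Reg_n$ is the regret of~\cite{shah}. The pseudo-regret depends only on the law of the pull counts. To see its form, put $\bar\theta=\frac1n\sum_t\mu_t$ and
\[
P_t(\theta)=\big(\sigma_t^2-v(\mu_t)\big)+h(\mu_t-\theta)^2,\qquad \Pi(\theta)=\sum_{t=1}^nP_t(\theta).
\]
Both terms of $P_t$ are nonnegative. The first is the cost of a suboptimal arm, and the second is the cost of mixing. Since $q$ is quadratic, $\bar z_2-q(\bar\theta)=\Pi(\bar\theta)/n$. Hence
\begin{equation}\label{eq:pseudo}
\widetilde\Reg_n(\pi)=\E\big[\omega(\bar z)\Pi(\bar\theta)\big]\ge0 .
\end{equation}

\subsection{Bounding the Unregularized Ratio}
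The classical SR has no regularizer in its denominator. The following crude bound is enough to discard rare events. An arm with $\mu=\sigma=0$ is called the null arm.

\begin{lemma}\label{lem:moment}
Suppose that $|\mu_t|\le\xi\sigma_t$ in every round and $\sigma_1>0$. For $U_{\rm SR}$ and $n\ge4$, we have $\E[\bar\xi_n^2]\le Cn$, where $C$ depends only on $\xi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\subsection{Notations}
Table~\ref{tab:not} lists the symbols used for the classical SR. We write $x^\pm=\max\{\pm x,0\}$. The letter $C$ denotes a finite constant that may change from line to line. It never depends on $n$, $K$ or the policy.

\begin{table}[h]
\centering
\caption{Summary of Key Notations}\label{tab:not}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\ \midrule
$S_t,\ Q_t$ & $\sum_{s\le t}X_s$ and $\sum_{s\le t}X_s^2$\\
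$T_t$ & Self-normalized sum $S_t/\sqrt{Q_t}$, with $0/0=0$\\
$c,\ r$ & $c=\xi^2/(1+\xi^2)$ and $r=\sqrt c$\\
$\kappa$ & $(1+\xi^4)/(1+\xi^2)^3=1-3c+4c^2-2c^3$\\
$N$ & $\min\{n,\lceil1/c\rceil\}$, with $N=n$ if $c=0$\\
$\psi(x)$ & $\int_0^xe^{u^2/2}\,du$, of order $e^{x^2/2}/x$ for $x\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Regret Decomposition and the Oracle Gap}
\begin{assumption}[Bounded Parameters]\label{as:box}
Fix one of the three objectives, a level $\xi>0$, a nondegenerate compact interval $I\subset(0,\infty)$, and $\sigma_+^2>\max_Iv>0$. Every arm has mean in $I$ and variance in $(0,\sigma_+^2]$, and the best score is $\xi$.
\end{assumption}

For $\theta\in I$, put $z(\theta)=(\theta,q(\theta))$, $\omega(\theta)=\omega(z(\theta))$ and $G(\theta)=\nabla U(z(\theta))=\omega(\theta)(q'(\theta),-1)$. With $X\sim\mathcal N(\theta,v(\theta)^+)$, define
\[
\varsigma^2(\theta)=\mathbb V\big[G'(\theta)\cdot(X,X^2)\big],\qquad \Gamma=\max_{\theta\in I}\frac{\varsigma^2(\theta)}{4h\,\omega(\theta)} .
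\]
Where $v>0$, a direct computation gives $\varsigma^2=v(2h\omega+\omega'v')^2+2v^2\omega'^2$. Therefore
\[
\Gamma_{\rm reg}=\max_{\theta\in I:\,v(\theta)\ge0}\frac{\rho\xi^2v(\theta)}{4\theta}\left[\Big(2-\frac1{\rho\xi\theta}\Big)^2+\frac{2v(\theta)}{\theta^2}\right],\qquad
\Gamma_{\rm SR}=\frac{1+\xi^4}{2\xi(1+\xi^2)},\qquad \Gamma_{\rm MV}=\max_Iv .
\]

\begin{theorem}\label{th:K}
Let $\mathcal G_{n,K}$ be the supremum of the oracle gap over $K$-armed environments satisfying Assumption~\ref{as:box}. For each $\delta>0$ there is $C_\delta$ such that, for all $n\ge4$ and $K\ge2$,
\begin{equation}\label{eq:gap}
\big|\mathcal G_{n,K}-\Gamma\log\min\{n,K^2\}\big|\le\delta\log\min\{n,K^2\}+C_\delta .
\end{equation}
Moreover, in each such environment every policy satisfies
\begin{equation}\label{eq:decomp}
\big|\Reg_n(\pi)-\widetilde\Reg_n(\pi)\big|\le\delta\,\widetilde\Reg_n(\pi)+C_\delta\log K .
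\end{equation}
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:K}}
Appendix~\ref{app:K} contains the full proof. A Taylor expansion shows that a policy gains only by correlating its average position on the curve of tied arms with the reward noise.
\begin{itemize}
\item \textbf{Upper bound:} This position matters up to resolution $n^{-1/2}$, and the cost of mixing confines it to a neighborhood of an arm. In effect, the policy selects one of $\min\{\sqrt n,K\}$ martingales. An exponential supermartingale bounds the value of this selection.
\item \textbf{Lower bound:} The policy moves among $K$ closely spaced tied arms, by a step of order $1/t$ in round $t$. It gains about $2\Gamma/t$ from the correlation and pays about $\Gamma/t$ for mixing. After $K^2$ rounds, the remaining motion is smaller than the spacing of the arms.
\end{itemize}

\begin{remark}
Exact ties are not essential. Fix the horizon and the policy, and slightly raise the variances of all arms but one. The best arm becomes unique, and the expected score changes by an arbitrarily small amount.
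\end{remark}

\begin{remark}
The decomposition in~\cite{shah} relies on the claim that every pull count has variance at most $n/2$. This fails for a policy that commits to one of two arms according to its first reward, where the variance is of order $n^2$. Inequality~\eqref{eq:decomp} needs no bound of this kind.
\end{remark}

\section{A Scale-Free Maximal Inequality}
From now on, the objective is the classical SR and the arms may have any scale. The realized SR satisfies
\begin{equation}\label{eq:T}
\bar\xi_n=\frac{T_n}{\sqrt{n-T_n^2}},\qquad T_n^2=\frac{n\bar\xi_n^2}{1+\bar\xi_n^2}.
\end{equation}
We begin with the case in which no arm has any edge.

\begin{theorem}\label{th:max}
Let $(X_t)$ be any sequence such that the law of $X_t$ given the past is symmetric about zero. For all $n\ge1$ and $x>0$,
\begin{equation}\label{eq:max}
\Pp\Big(\max_{t\le n}T_t\ge x\Big)\le\frac{0.6\,n}{\psi(x)} .
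\end{equation}
Conversely, let $Z_t$ be i.i.d.\ standard Gaussian and $x\ge1$. There are predictable stakes $w_t\ge0$ such that $X_t=w_tZ_t$ satisfies $\Pp(T_n\ge x)\ge1-C\psi(x)/n$, where $C$ is an absolute constant.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:max}}
The proof is in Appendix~\ref{app:max}. Mixing $\sinh(\lambda S_t)e^{-\lambda^2Q_t/2}$ over the scale-invariant measure $d\lambda/\lambda$ produces $\psi(T_t)$. The positive part of this process can gain in expectation only through a change of sign, and such a step lands in $[-1,1]$. For the converse, we use the \emph{climbing stake}
\begin{equation}\label{eq:climb}
w_t=\varepsilon_0\sqrt{Q_{t-1}}\,(1+T_{t-1}^2)^{-4},
\end{equation}
where $\varepsilon_0$ is a small absolute constant. It reaches level $x$ in expected time $\mathcal O(\psi(x))$.

\begin{remark}
At any fixed significance level, the smallest critical value for $T_n$ that is valid under all predictable volatilities has square $2\log n+\log\log n+\mathcal O(1)$. For ten years of daily returns, $n=2520$, inequality~\eqref{eq:max} shows that $4.9$ is a valid one-sided $5\%$ critical value. No moment assumption is required.
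\end{remark}

\section{The Optimal Policy for Unrestricted Gaussian Arms}
For $\xi\ge0$, let $\mathcal A(\xi)$ consist of all Gaussian arms with $|\mu|\le\xi\sigma$, including the null arm. We require $\sigma_1>0$, so that $\bar\xi_n$ is defined. This class contains all leveraged positions in one asset with returns $\xi+Z_t$.

\begin{theorem}\label{th:main}
Fix $\xi_{\max}<\infty$. Uniformly over $n\ge2$ and $0\le\xi\le\xi_{\max}$, the supremum over policies with arms in $\mathcal A(\xi)$ satisfies
\begin{equation}\label{eq:main}
\sup_\pi\E\big[(T_n^+)^2\big]=nc+2\log N+\kappa\log(nc+\log N)+\mathcal O(1).
\end{equation}
The same formula holds for $\sup_\pi\E[T_n^2]$. Algorithm~\ref{alg} attains it using only nonnegative positions in one asset with SR $\xi$.
\end{theorem}

By~\eqref{eq:T}, the term $nc$ corresponds to a realized SR equal to $\xi$. The remaining terms are the value of adaptivity. For $\xi=n^{-\alpha}$ with $\alpha>0$, they add up to $(\min\{1+2\alpha,2\}+o(1))\log n$. For fixed $\xi$, the next theorem gives the result for the realized SR itself.

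\begin{theorem}\label{th:sr}
For fixed $\xi>0$, as $n\to\infty$, the infimum over policies with arms in $\mathcal A(\xi)$ satisfies
\[
\inf_\pi\Reg_n(\pi)=-\frac{1+\xi^4}{2\xi(1+\xi^2)}\log n+\mathcal O(1).
\]
For $\xi=0$, it satisfies $\inf_\pi\Reg_n(\pi)=-\sqrt{n\,(2\log n+\log\log n+\mathcal O(1))}$.
\end{theorem}

\subsection{The Climb-then-Track Policy}
The first phase searches for a lucky record, lowering its target as time runs out. It lasts $N$ rounds and forgoes at most $Nc\le2$ units of drift. The second phase sizes each position in proportion to $Q/S$, which matches new returns to the existing record. In Algorithm~\ref{alg}, $S$ and $Q$ denote the current sums, $\varepsilon_1$ is a small absolute constant, and $C_1$ is a large constant depending on $\xi_{\max}$.

\begin{algorithm}[h]
\caption{Climb-then-Track, for rewards $X_t=w_t(\xi+Z_t)$}\label{alg}
\For{$k=1,2,\dots$, while $\varepsilon_1N2^{-k}\ge\psi(1)$ and no stage has succeeded}{
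Define $x_k$ by $\psi(x_k)=\varepsilon_1N2^{-k}$\;
Stake $4|S|+1$ once, then use~\eqref{eq:climb} for at most $\lfloor N2^{-k}\rfloor-1$ rounds\;
End the stage, and declare success, as soon as $T\ge x_k$\;
}
Stake $0$ through round $N$, except that the first stake is $1$ if there was no stage\;
\For{$t=N+1,\dots,n$}{
Stake $\frac{\xi}{1+\xi^2}\frac QS$ if $S>0$, and $C_1(|S|+\sqrt Q)$ otherwise\;
}
\end{algorithm}

\subsection{Proof Sketch of Theorems~\ref{th:main} and~\ref{th:sr}}
The proofs are in Appendices~\ref{app:main} and~\ref{app:sr}. Scale invariance reduces the state to the single number $T$.
\begin{itemize}
\item \textbf{Below $T^2=1/c$:} A change of measure extends the argument of Theorem~\ref{th:max} to arms with drift. This accounts for $2\log N$.
\item \textbf{Above $T^2=1/c$:} The largest expected increment of $T^2$ is $c(1+\kappa/T^2)$, up to a summable error. Summing the second term accounts for $\kappa\log(nc+\log N)$.
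\end{itemize}
The potential used in the second regime is valid in every state. It therefore also covers policies that discard their record and start again.

\section{Conclusion}
\label{sec:conc}
We have determined how much the best arm understates what a policy can achieve under SR objectives. With $K$ arms of bounded parameters, it is the correct benchmark up to $\mathcal O(\log K)$. With a continuum of tied arms, as leverage provides, it falls short by a logarithm of the horizon with an explicit constant. When no arm has an edge, leverage alone can produce a self-normalized return of about $\sqrt{2\log n}$.

The results have three limitations. Apart from~\eqref{eq:max}, they concern Gaussian rewards. The policies that attain the bounds for $\xi>0$ know the arm parameters. Finally, the climbing phase uses unbounded stakes, whereas the policy behind Theorem~\ref{th:K} needs only arms that are close to one another. We have not determined the value under a leverage cap when $\xi$ tends to zero.

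\appendices
\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
Let $\bar\mu$ and $\bar\sigma$ be the empirical mean and standard deviation of the rewards, and put $d=\max_{2\le t\le4}|X_t/X_1-1|$. Every reward is within $\sqrt n\,\bar\sigma$ of $\bar\mu$. Hence $d|X_1|\le2\sqrt n\,\bar\sigma$ and $|\bar\xi_n|\le\sqrt n(1+2/d)$.

The density $p$ of any non-null arm satisfies $|x|p(x)\le1+\xi$. For $u\le1/2$ and $t\ge2$, the conditional probability that $|X_t/X_1-1|\le u$ is thus at most $4(1+\xi)u$. For the null arm it is zero. It follows that $\Pp(d\le u)\le Cu^3$, so $\E[d^{-2}]\le C$. \hfill$\square$

\section{Proof of Theorem~\ref{th:K}}\label{app:K}
Put $n_1=\min\{n,K^2\}$, $e_t=(X_t,X_t^2)-z_t$ and $M=\sum_te_t$. The $e_t$ are martingale differences with uniformly sub-exponential conditional laws. Thus $\E|M|^2\le Cn$, and $\Pp(|M|>un)$ is exponentially small for each fixed $u>0$.

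\subsection{Expansion of the Regret}
The vectors $\bar z$ and $z(\theta)$ lie in a compact convex set of the form $\{z:z_1\in I,\ q(z_1)\le z_2\le C\}$. On a neighborhood of this set, $U$ and $\omega$ are smooth and $\omega$ is bounded away from zero. Expand $\bar\xi_n=U(\bar z+M/n)$ to second order when $|M|/n$ is small. The complementary event contributes $\mathcal O(1)$ to the regret by the Cauchy--Schwarz inequality, because $\E[\bar\xi_n^2]\le Cn$. This moment bound is Lemma~\ref{lem:moment} for $U_{\rm SR}$, and is immediate for the other objectives. We obtain
\begin{equation}\label{eq:expand}
-\Reg_n=\E[\nabla U(\bar z)\cdot M]-\widetilde\Reg_n+\mathcal O(1).
\end{equation}

\subsection{Upper Bound}
\begin{lemma}\label{lem:offset}
For every real $L\ne0$ and every $0<\gamma<1/(2L^2\Gamma)$, all policies satisfy
\[
L\,\E[\nabla U(\bar z)\cdot M]-\widetilde\Reg_n\le\frac{\log n_1}{2\gamma}+C_{L,\gamma}.
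\]
\end{lemma}
By~\eqref{eq:expand}, the case $L=1$ gives the upper bound in~\eqref{eq:gap}. The cases $L=\pm1/\delta$ give~\eqref{eq:decomp}.

\begin{proof}
Constants may depend on $L$ and $\gamma$. We fix a small $\eta>0$ and indicate dependence on it by a subscript. We may assume $n\ge\eta^{-4}$.

\textbf{Step 1: Discretization.} Let $\Theta\subset I$ be a grid of spacing $n^{-1/2}$, with every point of $I$ within $n^{-1/2}$ of the grid. Define
\[
W_t(\theta)=L\big(G(\theta)-G(\mu_t)\big)\cdot e_t-(1-\eta)\omega(\theta)P_t(\theta),\qquad M^\circ=L\sum_tG(\mu_t)\cdot e_t .
\]
The variable $M^\circ$ has mean zero and variance at most $Cn$. By~\eqref{eq:pseudo}, we must bound the mean of
\[
A=L\nabla U(\bar z)\cdot M-\omega(\bar z)\Pi(\bar\theta)-M^\circ .
\]
If $\Pi(\bar\theta)\ge\eta^2n$, then $A\le C|M|+|M^\circ|-\eta^2n/C\le C_\eta(|M|^2+|M^\circ|^2)/n$.

Otherwise, let $\theta$ be the grid point nearest to $\bar\theta$. We have $|\bar z-z(\theta)|\le\Pi(\bar\theta)/n+C/\sqrt n$. Consequently $\omega(\bar z)\ge\omega(\theta)-C\eta^2$, and
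\[
|L|\,|\nabla U(\bar z)-G(\theta)|\,|M|\le\eta^2\Pi(\bar\theta)+C_\eta(1+|M|^2/n).
\]
Also, $\Pi(\theta)=\Pi(\bar\theta)+hn(\theta-\bar\theta)^2\le\Pi(\bar\theta)+h$. For small $\eta$, the two cases together give
\begin{equation}\label{eq:grid}
\E[A]\le\E\Big[\Big(\max_{\theta\in\Theta}\sum_tW_t(\theta)\Big)^+\Big]+C_\eta .
\end{equation}

\textbf{Step 2: Far rounds.} Partition $I$ into at most $C\eta^{-2}$ intervals $J$ of length at most $\eta^2$, and pick a point $\theta_J$ in each. Call round $t$ \emph{far} for $J$ if $P_t(\theta_J)>\eta$, and \emph{near} otherwise. The label is determined before $X_t$ is drawn.

For all $\theta\in J$ we have $W_t(\theta)\le\overline W_t:=W_t(\theta_J)+C\eta^2(1+|e_t|)$. In a far round, $\overline W_t$ has conditional mean at most $-\eta/C+C\eta^2\le-2\epsilon$, for some $\epsilon=\epsilon(\eta)>0$. It is also uniformly sub-exponential. Hence there is $\gamma_\eta>0$ such that $A_J=\sum_{t\text{ far}}(\overline W_t+\epsilon)$ satisfies $\E e^{\gamma_\eta A_J}\le1$. It follows that $\sum_J\E[A_J^+]\le C_\eta$. We may therefore replace the sum in~\eqref{eq:grid} by
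\[
W^*(\theta)=\sum_{t\text{ near}}W_t(\theta)-\epsilon\cdot\#\{t\text{ far}\},
\]
where the labels refer to the interval containing $\theta$.

\textbf{Step 3: Near rounds.} In a near round, both $|\mu_t-\theta|$ and $|\sigma_t^2-v(\theta)^+|$ are at most $C\sqrt\eta$. The noise term of $W_t(\theta)$ is then $\theta-\mu_t$ times a centered, uniformly sub-exponential variable of variance at most $L^2\varsigma^2(\theta)+C\sqrt\eta$. Conditionally on the past,
\[
\log\E e^{\gamma W_t(\theta)}\le(\theta-\mu_t)^2\Big[\tfrac12\gamma^2L^2\varsigma^2(\theta)-\gamma h\omega(\theta)+C\sqrt\eta\Big].
\]
The first two terms in the bracket sum to at most $-\gamma h\omega(\theta)(1-2\gamma L^2\Gamma)$. For small $\eta$, the bracket is thus at most $-\beta$ for some $\beta>0$. Decrease $\beta$ so that $\beta|I|^2\le\gamma\epsilon$, which covers the far rounds as well.

Let $d(\theta)$ be the distance from $\theta$ to the nearest arm mean. Iterating the conditional bounds gives $\E e^{\gamma W^*(\theta)}\le e^{-\beta nd(\theta)^2}$. Summing over the grid, and bounding each term either by one or by a sum over arms, gives at most $C_\eta\min\{\sqrt n,K\}$. By Jensen's inequality,
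\[
\E\Big[\big(\max_\Theta W^*\big)^+\Big]\le\gamma^{-1}\log\big(1+C_\eta\sqrt{n_1}\big).\qedhere
\]
\end{proof}

\subsection{Lower Bound}
Fix an interior point $\theta_0$ of $I$ with $v(\theta_0)>0$. Write $\omega_0=\omega(\theta_0)$, $\varsigma_0=\varsigma(\theta_0)$ and $b=1/(2h\omega_0)$. For small $\eta$, take $K$ arms $\mathcal N(\mu,v(\mu))$ whose means are equally spaced over $[\theta_0-\eta,\theta_0+\eta]$, endpoints included. All have score $\xi$.

The policy can recover the i.i.d.\ standard Gaussians $Z_t=(X_t-\mu_t)/\sigma_t$. Write $e_t=e(\mu_t,Z_t)$. The variables $\zeta_t=G'(\theta_0)\cdot e(\theta_0,Z_t)$ are i.i.d., centered, and have variance $\varsigma_0^2$. With $m=\lceil\eta^{-4}\rceil$, set
\[
\vartheta_t=\theta_0+b\sum_{m<s\le\min\{t,n_1\}}\zeta_s/s .
\]
In round $t$, play the arm whose mean is nearest to $\vartheta_{t-1}$. Let $\mu^*$ be the arm mean nearest to $\vartheta_{n_1}$, and put $\Pi^*=\Pi(\mu^*)=h\sum_{t\le n_1}(\mu_t-\mu^*)^2$.

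We have $\Pi(\bar\theta)\le\Pi^*$, $\omega(\bar z)\le\omega_0+C\eta$ and $|\bar z-z(\mu^*)|\le C\sqrt{\Pi^*/n}$. The last bound implies
\[
|\nabla U(\bar z)-G(\mu^*)|\,|M|\le\eta\Pi^*+C_\eta|M|^2/n .
\]
Since $\mu^*$ is determined at time $n_1$, equation~\eqref{eq:expand} yields
\begin{equation}\label{eq:low}
-\Reg_n\ge\sum_{t\le n_1}\E[G(\mu^*)\cdot e_t]-(\omega_0+C\eta)\E[\Pi^*]-C_\eta .
\end{equation}

\textbf{Cost of mixing.} The $L^2$ norm of $\mu_t-\mu^*$ is at most $b\varsigma_0(t^{-1/2}+t^{-1})+C/K$. Because $n_1\le K^2$, it follows that $\E[\Pi^*]\le hb^2\varsigma_0^2\log n_1+C$.

\textbf{Gain from correlation.} Let $\widetilde G$ be $G$ composed with the projection onto $[\theta_0-\eta,\theta_0+\eta]$. Replacing $G(\mu^*)$ by $\widetilde G(\vartheta_{n_1})$ changes the sum in~\eqref{eq:low} by at most $(C/K)\E|\sum_{t\le n_1}e_t|\le C$.

Given all $Z_s$ with $s\ne t$, the vector $e_t$ has mean zero. The terms with $t\le m$ therefore vanish. For $m<t\le n_1$, the same fact gives
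\[
\E[\widetilde G(\vartheta_{n_1})\cdot e_t]=\E\Big[\big(\widetilde G(\vartheta_{n_1})-\widetilde G(\vartheta_{n_1}-b\zeta_t/t)\big)\cdot e_t\Big].
\]
The integrand on the right is at most $C(1+Z_t^4)/t$ in absolute value. Both arguments of $\widetilde G$ are within $\eta$ of $\theta_0$, except with probability at most $C/(m\eta^2)\le C\eta^2$. When they are, the integrand equals $[b\zeta_t^2+\mathcal O(\eta(1+Z_t^4))]/t$. By the Cauchy--Schwarz inequality, its mean is $(b\varsigma_0^2+\mathcal O(\eta))/t$.

Substituting in~\eqref{eq:low}, and using $b-h\omega_0b^2=1/(4h\omega_0)$, we obtain
\[
-\Reg_n\ge\Big(\frac{\varsigma_0^2}{4h\omega_0}-C\eta\Big)\log n_1-C_\eta .
\]
Choose $\theta_0$ close to a maximizer in the definition of $\Gamma$, and then take $\eta$ small. \hfill$\square$

\section{Proof of Theorem~\ref{th:max}}\label{app:max}
From here on, primes on $S,Q,T,Y$ denote values after one more round. We have
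\begin{equation}\label{eq:var}
T^2=\max_{\lambda\in\mathbb R}(2\lambda S-\lambda^2Q),\qquad (T^+)^2=\max_{\lambda\ge0}(2\lambda S-\lambda^2Q).
\end{equation}
Since $2u-u^2\le1$, each of these quantities increases by at most one per round.

\subsection{The Inequality}
Differentiating in $S$ verifies the identity
\[
\int_0^\infty\sinh(\lambda S)\,e^{-\lambda^2Q/2}\,\frac{d\lambda}{\lambda}=\sqrt{\pi/2}\;\psi\big(S/\sqrt Q\big).
\]
Condition on the past and on $|X|=y$. Then $T'$ is equally likely to be $T_{\rm up}=(S+y)/\sqrt{Q+y^2}$ or $T_{\rm dn}=(S-y)/\sqrt{Q+y^2}$. Averaging the two integrands multiplies the original one by $\cosh(\lambda y)e^{-\lambda^2y^2/2}\le1$. Hence
\begin{equation}\label{eq:sinh}
\tfrac12\big(\psi(T_{\rm up})+\psi(T_{\rm dn})\big)\le\psi(T)\qquad\text{if }S\ge0 .
\end{equation}
If $S\ge0$, then $T_{\rm up}\ge0$ and $T_{\rm dn}\ge-1$. If $S<0$, then $T_{\rm dn}<0$ and $T_{\rm up}\le1$. In either case,
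\[
\E[\psi(T'^+)]\le\psi(T^+)+\psi(1)/2 .
\]
Stop at the first passage above $x$ or at time $n$, whichever comes first. Since $\psi(1)<1.2$, this proves~\eqref{eq:max}.

\subsection{The Converse}
\begin{lemma}\label{lem:climb}
Let $X_t=w_tZ_t$ with the stake~\eqref{eq:climb}. From any state with $Q>0$ and $T\ge-2$, the expected time to reach $T\ge x$ is at most $C\psi(x)$, for every $x\ge1$.
\end{lemma}
\begin{proof}
Let $F(x)=\int_0^xe^{u^2/2}(2+\arctan u)\,du$, so that $F''(x)-xF'(x)=e^{x^2/2}/(1+x^2)$. The next state is $T'=\tau(\alpha Z)$, where
\[
\tau(u)=\frac{T+u}{\sqrt{1+u^2}},\qquad \alpha=\varepsilon_0(1+T^2)^{-4}.
\]
The first two derivatives of $\tau$ at zero are $1$ and $-T$. For every $u$, we have $\tau(u)^2\le1+T^2$, and the first three derivatives of $\tau$ are bounded by $C(1+T^2)^{1/2}$. Thus $|(F\circ\tau)'''|\le C(1+T^2)^{5/2}e^{T^2/2}$ on the whole line. For small $\varepsilon_0$, Taylor's formula gives
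\[
\E[F(T')]-F(T)\ge\alpha^2e^{T^2/2}\Big[\frac1{2(1+T^2)}-C\alpha(1+T^2)^{5/2}\Big]\ge\frac{\varepsilon_0^2\,e^{T^2/2}}{4(1+T^2)^9}\ge\frac1C .
\]
Starting below $x$, the process is at most $\sqrt{x^2+1}$ up to and including the hitting time. Apply optional stopping at bounded times and pass to the limit. The expected hitting time is at most $C[F(\sqrt{x^2+1})-F(-2)]\le C\psi(x)$.
\end{proof}
Now stake $1$ in the first round, so that $T_1=\pm1$. Climb until $T\ge x$, and stake $0$ afterwards. Markov's inequality completes the proof of Theorem~\ref{th:max}. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Constants in this appendix depend only on $\xi_{\max}$. Note that $1/C\le\kappa\le1$ and $1-\kappa\le3c$. One-step expectations are conditional on the past and on the chosen arm.

Write $Y=T^2$. If $S\ne0$, put $V=SX/Q$. Then $Y'=(Y+V)^2/(Y+V^2)$, and so
\begin{equation}\label{eq:step}
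D:=Y'-Y=2V-V^2+\frac{V^2(1-V)^2}{Y+V^2}=1-\frac{Y(1-V)^2}{Y+V^2}.
\end{equation}
We can write $V=aR$, with $a\ge0$, $R\sim\mathcal N(p,1-p^2)$ and $|p|\le r$. The Gaussian moments give
\[
k(a,p):=\E[R^2(1-aR)^2]=1-2a(3p-2p^3)+a^2(3-2p^4),\qquad k(r,r)=\kappa .
\]

\subsection{Two Potential Functions}
\begin{lemma}\label{lem:f1}
Let $A=2\psi(\sqrt5)N$ and $f_1(T)=2(1-c)\log(\psi(|T|)+A)$. In every state and for every arm, $\E[f_1(T')]\le f_1(T)+c+1/n$.
\end{lemma}
\begin{proof}
If $|T|<2$, then $|T'|\le\sqrt5$. The increase of $f_1$ is at most $2\psi(\sqrt5)/A=1/N\le c+1/n$.

Suppose $|T|\ge2$, and let $\E_0$ refer to the centered arm with the same variance. Condition on $|X|=y$. If $y\le|S|$, the sum cannot take the opposite sign, and~\eqref{eq:sinh} applies after a reflection if necessary. If $y>|S|$, then $|T'|\le2\le|T|$. Hence $\E_0[\psi(|T'|)]\le\psi(|T|)$.

The Kullback--Leibler divergence of the arm from its centered version is at most $\xi^2/2$. The entropy inequality $\E[\log H]\le{\rm KL}+\log\E_0[H]$ now gives $\E[f_1(T')]-f_1(T)\le(1-c)\xi^2=c$.
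\end{proof}

\begin{lemma}\label{lem:f2}
There is a constant $b\ge16$ with the following property. Let $c>0$, $B=9b^2/c$ and
\[
f(Y)=\int_0^Y\Big(1+\frac{\kappa}{u+b}+\frac{B}{(u+b)^2}\Big)^{-1}du .
\]
In every state and for every arm, there is a function $\Delta$ of the next reward such that
\[
f(Y')-f(Y)\le\Delta\le1,\qquad \E[\Delta]\le c,\qquad \E[\Delta^2]\le C .
\]
\end{lemma}
\begin{proof}
Write $y=Y+b$. The function $f$ is convex, with $0<f'<1$. Choose a constant $a_0$ such that $\Pp(|V|<4)\le1/4$ whenever $a>a_0$. This is possible because the density of $R$ is uniformly bounded. In this proof, $C$ does not depend on $b$.

\textbf{Case 1: $Y\le b$.} The increase of $f$ is at most $f'(b+1)\le(2b+1)^2/B\le c$. Take $\Delta=c$.

\textbf{Case 2: $Y>b$ and $a>a_0$.} If $|V|\ge4$, the last form of~\eqref{eq:step} gives $D\le-1$. Take $\Delta=f(Y-1)-f(Y)$ on this event, and $\Delta=f(Y+1)-f(Y)$ otherwise. Since $f'(Y+1)/f'(Y-1)\le(y+1)^2/(y-1)^2\le3$, we have $\E[\Delta]\le0$.

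\textbf{Case 3: $Y>b$ and $a\le a_0$.} Take $\Delta=f(Y+D)-f(Y)$, and define
\[
P=(a-r)^2+2a(r-p)\ge0 .
\]
Then $\E[2V-V^2]=c-P$ and $a\le r+\sqrt P$. Since $k$ is a polynomial and $a\le a_0$,
\[
|a^2k(a,p)-c\kappa|\le|a^2-r^2|+Ca^2\big(|a-r|+r-p\big)\le C\big(r\sqrt P+P\big).
\]
For large $b$, the first form of~\eqref{eq:step} therefore gives
\[
\E[D]\le c-P+\frac{c\kappa+C(r\sqrt P+P)}{Y}\le c\Big(1+\frac\kappa Y+\frac C{Y^2}\Big)-\frac P2 .
\]

Next, $f''=f'^2(\kappa/y^2+2B/y^3)$. The derivative of $\log f''$ with respect to $\log y$ lies in $[-3,2]$. Hence $f''(Y+u)\le(1+|u|)^3f''(Y)$ whenever $Y+u\ge0$. Moreover $|D|\le2|V|+V^2+V^2(1-V)^2$, so
\[
\E[D^2(1+|D|)^3]\le Ca^2\le C(c+P).
\]
In particular $\E[\Delta^2]\le C$. Taylor's formula gives
\[
\E[\Delta]\le f'(Y)\Big[c\Big(1+\frac\kappa Y+\frac C{Y^2}\Big)-\frac P2+C\,\frac{f''(Y)}{f'(Y)}\,(c+P)\Big].
\]
The ratio $f''/f'$ is at most $2/b$, so the coefficient of $P$ is negative for large $b$. The same ratio is at most $(1+2B/b)/y^2$. Also, $Y>b$ implies $1/Y\le1/y+2b/y^2$ and $1/Y^2\le4/y^2$. Thus
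\[
\E[\Delta]\le c\,f'(Y)\Big[1+\frac\kappa y+\frac{2b+C+CB/b}{y^2}\Big].
\]
Since $B\ge9b^2$, the last numerator is at most $B$ for large $b$. The right side is then at most $c$.
\end{proof}

\subsection{Upper Bound}
Let $g(Y)=Y-\kappa\log(Y+b)$. Let $\nu$ be the first time at which $Y_t\ge1/c$, or $n$ if there is no such time before $n$. Then $cY_\nu\le2$.

Because $\psi(|T|)+A\ge e^{Y/2}/(C\sqrt{1+Y})$, we have
\[
f_1(T)\ge Y-\log(1+Y)-cY-C .
\]
On the other hand, $g(Y)\le Y-\log(1+Y)+3cY$. Hence $g(Y_\nu)\le f_1(T_\nu)+C$, and Lemma~\ref{lem:f1} gives
\begin{equation}\label{eq:phase1}
\E[g(Y_\nu)]\le2\log N+c\,\E[\nu]+C .
\end{equation}

If $c=0$, then $\nu=n$. If $c>0$, the inequalities $1-u\le(1+u)^{-1}\le1-u+u^2$ show that $-1/y^2\le(g-f)'\le B/y^2$, where $y=Y+b$. On $\{\nu<n\}$ we have $Y_\nu\ge1/c$. Integrating from $Y_\nu$, in either direction, gives
\[
g(Y_n)-g(Y_\nu)\le f(Y_n)-f(Y_\nu)+9b^2 .
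\]
By Lemma~\ref{lem:f2}, the mean of $f(Y_n)-f(Y_\nu)$ is at most $c\,\E[n-\nu]$. Together with~\eqref{eq:phase1} and the convexity of $g$, this yields
\[
g(\E[Y_n])\le\E[g(Y_n)]\le nc+2\log N+C .
\]
In particular $\E[Y_n]\le C(nc+\log N)$. Substituting this into the logarithm in $g$ bounds $\E[T_n^2]$ by the right side of~\eqref{eq:main}.

\subsection{Lower Bound}
We analyze Algorithm~\ref{alg}. In this subsection, $Y$ denotes $(T^+)^2$.

\textbf{Climbing.} First run the initial $N$ rounds on returns with mean zero. With probability at least $3/4$, the opening stake of a stage gives $|X|\ge|S|$, and hence $T'\ge-2$. For small $\varepsilon_1$, Lemma~\ref{lem:climb} and Markov's inequality show that the target is then reached in time with probability at least $3/4$. Each stage thus succeeds with conditional probability at least $1/2$.

Let $J$ be the index of the successful stage, or one plus the number of stages if none succeeds. Then $\Pp_0(J>k)\le2^{-k}$. We claim that
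\begin{equation}\label{eq:YN}
Y_N\ge2\log N+\log\log N-CJ .
\end{equation}
On success, the definition of $x_J$ gives $Y_N-\log(1+Y_N)\ge2\log N-CJ$. If the right side is at least $\log N$, then $Y_N\ge\log N$, and~\eqref{eq:YN} follows. In all other cases, including failure, we have $\log N\le CJ$. Then~\eqref{eq:YN} holds after enlarging $C$.

Over $N$ rounds, the likelihood ratio of mean $\xi$ to mean zero has second moment $e^{N\xi^2}\le e^{1+2\xi^2}$. By the Cauchy--Schwarz inequality, $\E[J]\le C$ under the true law. Therefore
\begin{equation}\label{eq:mN}
\E[Y_N]\ge2\log N+\log\log N-C .
\end{equation}

\textbf{Tracking.} We show that, for some constant $b_1\ge1$, each later round satisfies
\begin{equation}\label{eq:track}
\E[Y']\ge Y+c+\frac{c\kappa}{Y+b_1}.
\end{equation}
Suppose first that $S\le0$, so that $Y=0$. As $C_1\to\infty$, the mean $\E[Y']$ tends to $\Pp(\xi+Z>0)\ge1-\frac12e^{-\xi^2/2}$, uniformly over states and $\xi\le\xi_{\max}$. This limit exceeds $c$ by at least $1/C$. So~\eqref{eq:track} holds for large $C_1$ and $b_1$.

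If $S>0$, then $V=rR$ with $R\sim\mathcal N(r,1-c)$, and $\E[2V-V^2]=c$. When $V\ge-Y$, the new sum is nonnegative and~\eqref{eq:step} applies. When $V<-Y$, we have $Y'=0\ge Y+2V-V^2$. Hence $\E[Y']\ge Y+c+c\,\ell(Y)$, where
\[
\ell(Y)=\E\Big[\mathbb I\{V\ge-Y\}\,\frac{R^2(1-rR)^2}{Y+V^2}\Big].
\]
For $Y\ge1$, the inequality $\mathbb I\{V\ge-Y\}/(Y+V^2)\ge1/Y-V^2/Y^2$ gives $\ell(Y)\ge\kappa/Y-C/Y^2$. On any bounded range of $Y$, restricting to $1/4\le R\le1/2$ bounds $\ell$ away from zero. These two facts imply $\ell(Y)\ge\kappa/(Y+b_1)$ for large $b_1$, which proves~\eqref{eq:track}.

\textbf{Combining the phases.} Put $m_t=\E[Y_t]$. By Jensen's inequality, $m_{t+1}\ge m_t+c(1+\kappa/(m_t+b_1))$ for $t\ge N$. The function $g_1(m)=m-\kappa\log(m+b_1+\kappa)$ is increasing and convex, with derivative $(1+\kappa/(m+b_1))^{-1}$. Hence $g_1(m_{t+1})\ge g_1(m_t)+c$.

By~\eqref{eq:mN}, $g_1(m_N)\ge2\log N-C$. Since $Nc\le2$, we conclude that $g_1(m_n)\ge nc+2\log N-C$. This first gives $m_n+1\ge(nc+\log N)/C$. Substituting that bound into the logarithm in $g_1$ gives the lower bound in~\eqref{eq:main}. \hfill$\square$

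\section{Proof of Theorem~\ref{th:sr}}\label{app:sr}
Constants may now depend on $\xi$.

\subsection{Positive Sharpe Ratio}
Let $\varphi(y)=\sqrt{y/(1-y)}$. Then $\bar\xi_n^+=\varphi((T_n^+)^2/n)$, $\varphi(c)=\xi$ and $\kappa\varphi'(c)=\Gamma_{\rm SR}$.

For any policy, let $M_n$ be the sum of the conditionally centered variables $\Delta$ from Lemma~\ref{lem:f2}. Its increments are bounded above and have bounded conditional variances. Thus $\E[M_n^2]\le Cn$, and $\Pp(M_n>un)$ is exponentially small for each fixed $u>0$~\cite{freedman}. Since $(g-f)'\le B/y^2$ and $T_n^2\le n$, we have the pathwise bound
\begin{equation}\label{eq:path}
T_n^2\le f(T_n^2)+\kappa\log n+C\le n(c+u_n),\qquad u_n:=\frac{M_n+\kappa\log n+C}{n}.
\end{equation}
On $\{u_n\le(1-c)/2\}$, it follows that $\bar\xi_n\le\varphi(c+u_n)\le\xi+\varphi'(c)u_n+Cu_n^2$. The complement has exponentially small probability and is handled by Lemma~\ref{lem:moment}. Taking expectations gives $-\Reg_n\le\Gamma_{\rm SR}\log n+C$.

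For the converse, use Algorithm~\ref{alg} and put $Y_t=(T_t^+)^2$. The climbing phase has bounded length. Afterwards, the increments of $Y_t$ have conditional mean at least $c$ and bounded conditional moments of every order. Burkholder's inequality gives $\E[((nc-Y_n)^+)^6]\le Cn^3$. With~\eqref{eq:path}, this implies
\[
\E[(Y_n-nc)^2]\le Cn,\qquad \Pp(T_n\le0)\le Cn^{-3}.
\]
By Lemma~\ref{lem:moment}, $n\E[\bar\xi_n^-]\le C$. Also, $\varphi(y)\ge\xi+\varphi'(c)(y-c)-C(y-c)^2$ on $[0,1)$. Theorem~\ref{th:main} gives $\E[Y_n]\ge nc+\kappa\log n-C$. Hence $-\Reg_n\ge\Gamma_{\rm SR}\log n-C$.

\subsection{Zero Sharpe Ratio}
Let $x_n^2=2\log n+\log\log n$. Applying~\eqref{eq:max} to $\pm X_t$ gives $\Pp(T_n^2>20\log n)\le Cn^{-8}$. By~\eqref{eq:T} and Lemma~\ref{lem:moment}, every policy therefore satisfies
\[
\sqrt n\,\E[\bar\xi_n]=\E[T_n]+\mathcal O\big(n^{-1}\log^{3/2}n\big).
\]
Theorem~\ref{th:main} gives $\E[T_n]\le(\E[T_n^2])^{1/2}\le x_n+C/x_n$.

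For Algorithm~\ref{alg} we have $N=n$, and~\eqref{eq:YN} gives $T_n^+\ge x_n-CJ/x_n$. The sum can be negative only if every stage fails, which has probability at most $C/n$. Thus $\E[T_n^-]\le C\sqrt{(\log n)/n}$, and $\E[T_n]\ge x_n-C/x_n$. It follows that $\sup_\pi\sqrt n\,\E[\bar\xi_n]=\sqrt{x_n^2+\mathcal O(1)}$. \hfill$\square$

\end{document}
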